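# Greed Beyond Uniqueness: Sharp Coherence Thresholds for Sparse Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper shows that sparse representations can be computed in polynomial time well after they cease to be unique. It studies a variant of orthogonal matching pursuit (OMP) that branches a bounded number of times. For a union of a fixed number $J$ of orthonormal bases with coherence $\mu$, and any fixed $\varepsilon>0$, the algorithm finds every representation with at most $(1-\varepsilon)\frac{J}{J-1}\mu^{-1}$ atoms. This more than doubles the range of Tropp's theorem for OMP and basis pursuit (BP). For two bases, the constant rises from $0.914$ to $2$. The conditions on coherence and cumulative coherence also relax by a factor of two for dictionaries of bounded redundancy.**

**In the same ranges, the algorithm approximates every signal to within a constant factor of the optimal error, without extra terms. Under the Exponential Time Hypothesis, the new thresholds are optimal and the restriction on redundancy cannot be removed.**

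***Index Terms*—Algorithms, coherence, computational complexity, list decoding, orthogonal matching pursuit (OMP), sparse approximation.**

## I. Introduction

A signal may have more than one short description. In dimension $n^2$, a comb with $n$ evenly spaced teeth is a combination of $n$ impulses, and it is also a combination of $n$ complex exponentials. The classical guarantees for sparse recovery stop before such examples appear, because their hypotheses force the sparsest representation to be unique.

A tie does not, however, make an optimization problem intractable. To compress the comb, either description will do. We therefore ask the following question.

> How many atoms may a signal involve before its sparsest representations can no longer be found in polynomial time?

For unions of orthonormal bases, the answer is twice the uniqueness bound.

### A. Major Results

Consider a dictionary of $N$ atoms with coherence $\mu$ and cumulative coherence $\mu_1$. Let the columns of $\Phi$ be the atoms in a sparsest representation of a signal. Tropp [1] proved that OMP and BP recover this representation under the Exact Recovery Condition

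$$\max_{\psi}\|\Phi^+\psi\|_1<1, \tag{ERC}$$

where $\psi$ ranges over the other atoms. He verified (ERC) for all $m$-term signals when $m<\frac12(\mu^{-1}+1)$, when $\mu_1(m-1)+\mu_1(m)<1$, and, for $J$ orthonormal bases, when

$$m<\Big[\sqrt2-1+\frac1{2(J-1)}\Big]\mu^{-1}.$$

The first bound cannot be raised for $m$-step OMP or for BP, and neither can the last when $J=2$. To go further, we let OMP branch. The resulting algorithm, *seeded OMP*, needs only that $\Phi$ be well conditioned. Its cost depends on the *redundancy* $R$, the squared spectral norm of the dictionary. A union of $J$ orthonormal bases has $R=J$.

*Theorem A:* Fix $C\ge1$ and $0<\alpha\le1$, and suppose that $m\le C\mu^{-1}$. Seeded OMP finds every $m$-term representation of the input signal whose atoms satisfy

$$\sigma_{\min}(\Phi)^2\ge\alpha.$$

It solves $N^{O(\log 2R)}$ least-squares problems, where the implied constant depends only on $C$ and $\alpha$.

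This is Corollary 3.2. One branch of the algorithm is ordinary OMP, so it also succeeds whenever (ERC) holds. The next result applies to all $m$-term signals at once.

*Theorem B:* Fix $0<\varepsilon<1$, and assume one of the following conditions.

1. $m\le(1-\varepsilon)\mu^{-1}$.
2. More generally, $\mu_1(m)\le1-\varepsilon$.
3. The dictionary is a union of $J\ge2$ orthonormal bases, and
$$m\le(1-\varepsilon)\frac{J}{J-1}\,\mu^{-1}.$$

Then seeded OMP finds all $m$-term representations of every input signal. It solves $N^{O(\log 2R)}$ least-squares problems, where the implied constant depends only on $\varepsilon$. In particular, it runs in polynomial time when $R$ is bounded.

Theorem B combines Theorems 3.3 and 3.4. The table lists the limiting values of $m\mu$.

| Dictionary | OMP and BP [1] | Uniqueness [2], [3] | Theorem B |
|---|---|---|---|
| Two bases | 0.914 | 1 | 2 |
| Three bases | 0.664 | 3/4 | 3/2 |
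| Four bases | 0.581 | 2/3 | 4/3 |
| Bounded redundancy | 1/2 | 1/2 | 1 |

For general signals, Tropp showed that OMP attains the optimal error up to a factor $\sqrt{1+6m}$ when $\mu_1(m)\le\frac13$. Seeded OMP has a factor independent of $m$ throughout the new range (Corollary 4.2).

*Theorem C:* Under any condition of Theorem B, and at the same cost, seeded OMP computes for every signal $s$ an $m$-term approximant $a$ with

$$\|s-a\|_2\le43\lceil2/\varepsilon\rceil^5\,\|s-a_{\rm opt}\|_2,$$

where $a_{\rm opt}$ is an optimal $m$-term approximant.

The last result is a converse. Here the dictionary is part of the input, all entries are rational, and $\ell$ denotes the input length.

*Theorem D:* Assume the Exponential Time Hypothesis, and fix $J\ge2$ and $\varepsilon>0$. On each of the following classes, no algorithm decides in time $\ell^{o(\log\ell)}$ whether a signal has an $m$-term representation.

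1. Unions of $J$ orthonormal bases, with $m<\frac J{J-1}\mu^{-1}$.
2. Dictionaries with $R\le2$, with $m\le(1+\varepsilon)\mu^{-1}$.
3. Arbitrary dictionaries, with $m\le(\frac12+\varepsilon)\mu^{-1}$.

The first two parts show that the constants in Theorem B are optimal. The third shows that its quasi-polynomial running time for unrestricted redundancy has the right order in the exponent.

The degree of our polynomial is large and grows as $\varepsilon$ decreases. These results locate the boundary of polynomial-time solvability; they do not offer a practical substitute for OMP.

## II. Background

### A. Definitions

A dictionary is a collection of $N$ unit vectors $\varphi_j\in\mathbb C^d$, called atoms, which form the columns of a matrix $D$. We do not need them to span $\mathbb C^d$. Put

$$\mu=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|,\qquad \mu_1(m)=\max_{|\Lambda|=m}\max_{i\notin\Lambda}\sum_{j\in\Lambda}|\langle\varphi_i,\varphi_j\rangle|,\qquad R=\|D\|_{2,2}^2.$$

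Throughout, $1\le m<N$. Clearly $\mu_1(m)\le m\mu$ and $1\le R\le N$.

We write $y_\Lambda$ for the restriction of a vector to $\Lambda$, and $\delta_j$ for a coordinate vector. The norm $\|y\|_{(m)}$ is the maximum of $\|y_\Lambda\|_2$ over $|\Lambda|\le m$.

### B. The Two Problems

An $m$-term representation of $s$ is a vector $x$ with at most $m$ nonzero entries such that $Dx=s$. The problem EXACT-SPARSE asks for a sparsest representation, given that an $m$-term representation exists. Listing all $m$-term representations solves this problem and also decides whether the answer is unique. The problem SPARSE asks for an $m$-term combination closest to an arbitrary signal.

### C. The Algorithm

Seeded OMP takes an integer parameter $K\ge2$ and an $N\times d$ *sensing matrix* $\Theta$. Except in Section III-B, we use $\Theta=D^*$. Define

$$E=\Theta D-I,\qquad L=800K^6,\qquad t=\big\lceil14400K^6\ln(160000K^9R)\big\rceil.$$

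Any upper bound for $R$ may be used in the definition of $t$.

A *state* is a set $S$ that indexes at most $2m$ linearly independent atoms. Let $\hat x$ minimize $\|s-D\hat x\|_2$ among vectors supported on $S$, and set

$$r=s-D\hat x,\qquad u=\|r\|_2/\sqrt m,\qquad \tau=u/(5K).$$

When $r\ne0$, two kinds of step are available.

*1) Greedy Step:* Adjoin an index $j\notin S$ that maximizes $|(\Theta r)_j|$. Ties are broken by any fixed rule.

*2) Seeded Step:* A *seed* is a sequence $\sigma_1,\dots,\sigma_t$ from the set $\mathcal U=\{\pm\delta_j,\pm\mathrm i\delta_j:1\le j\le N\}$. Given a seed, form

$$\tilde v=\frac{3Kmu}{t}\sum_{l=1}^t\sigma_l,$$

and adjoin every index $j$ for which

$$|(D^*r)_j|\ge\tau\quad\text{and}\quad|(\Theta r-E\tilde v)_j|>\tau/2. \tag{1}$$

The vector $E\tilde v$ is a guess at the interference that misleads the greedy rule.

*3) The Search:* Starting from $S=\emptyset$, the algorithm follows every path with at most $L$ seeded steps, trying all seeds. It abandons a path when a step adds nothing or does not produce a state. At each state, it records the vector obtained by keeping the $m$ largest entries of $\hat x$. The output is the list of recorded vectors.

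*Proposition 2.1:* Seeded OMP solves $N^{O(K^{12}\log(KR))}$ least-squares problems.

*Proof:* A path attempts at most $2m+1$ steps. It is determined by its length and by the positions and seeds of at most $L$ of those steps. Hence there are at most $(2m+2)\,[1+(2m+1)(4N)^t]^L$ paths. □

Each state can be processed afresh from the input, and the tests (1) involve just one square root. For rational data and fixed $K$, the bit cost per state is therefore polynomial.

### D. Related Work

*1) Exact Recovery:* The bounds in [1] extend to OMP the results for BP of Donoho and Elad [2], Gribonval and Nielsen [3], and Elad and Bruckstein [4]. Their sharpness is discussed in [1], [5], [6]. Gribonval and Nielsen showed that a dependent set in a union of $J$ bases has at least $\frac J{J-1}\mu^{-1}$ atoms. Half of this number is their uniqueness bound, and the whole number is our threshold.

The closest predecessor of Theorem B is the ProSparse algorithm of Dragotti and Lu [7]. For impulses and complex exponentials, it finds all representations with $m<\sqrt2\,\mu^{-1}$, as well as larger ones that are unevenly divided between the bases. It is much faster than our algorithm, but it rests on Prony's method and requires bases with special structure. We know of no earlier polynomial-time guarantee past the uniqueness bound for arbitrary unions of bases. Abo Khamis, Gilbert, Ngo, and Rudra [8] developed the analogy with list decoding and bounded the number of sparse approximations.

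*2) Approximation:* Coherence bounds for SPARSE begin with [9] and [1]. Livshitz [10] obtained the factor $3$ after $2m$ steps of OMP when $m\le1/(20\mu)$. Constant factors also follow from restricted isometry hypotheses [11], [12]. All these hypotheses imply uniqueness. Larger sparsity levels are attainable for random signals [13], [14], whereas our results concern every signal.

*3) Hardness:* Natarajan [15] proved that sparse approximation is NP-hard. Çivril [16] obtained hardness results for coherence of larger order than $1/m$.

*4) Techniques:* The seeds come from Maurey's sampling argument [17]. Enumerating small samples of an unknown solution is the method of Arora, Karger, and Karpinski [18]. Sensing matrices for OMP are due to Schnass and Vandergheynst [19], and other branching versions of OMP have been studied, for example in [20]. The new ingredient is Lemma 4.3: whenever the greedy rule errs, one seed reveals a fixed proportion of the support.

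The converse uses the extremal case of the uncertainty principle [21], harmonious colorings [22], and the classical equality case of Delsarte's clique bound in symplectic graphs. Reductions of size $2^{O(\sqrt n)}$ are a familiar route to quasi-polynomial lower bounds [23].

## III. Recovering Sparse Signals

### A. The Stability Condition

Call $\Theta$ *$K$-admissible* if

$$\max_{i,j}|E_{ij}|\le K/m\quad\text{and}\quad\|\Theta y\|_{(m)}\le K\|y\|_2\ \text{ for all }y. \tag{2}$$

Call an index set $\Lambda$ with $|\Lambda|\le m$ *$K$-stable* if

$$K^{-1}\|v\|_2\le\|Dv\|_2\le K\|v\|_2 \tag{3}$$

for every $v$ with at most $m/K$ nonzero entries outside $\Lambda$. The union of two stable sets may be dependent, so stability does not force uniqueness.

*Theorem 3.1 (Exact Recovery):* If $\Theta$ is $K$-admissible, the output of seeded OMP contains every representation of $s$ that is supported on a $K$-stable set.

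This is the case $s=Dx$ of Theorem 4.1, which is proved in Section IV-B. The rest of this section verifies its hypotheses.

*Corollary 3.2:* Let $C\ge1$, $0<\alpha\le1$, and $K=\lceil16C^2/\alpha^2\rceil$. If $m\mu\le C$, then $D^*$ is $K$-admissible, and every set of at most $m$ atoms with $\sigma_{\min}(\Phi)^2\ge\alpha$ is $K$-stable. Thus Theorem A holds.

*Proof:* By Gershgorin's theorem, the Gram matrix of at most $2m$ atoms has norm at most $1+2C\le K^2$. Together with $\mu\le K/m$, this gives (2) and the upper bound in (3).

Now adjoin $f\le m/K$ atoms to $\Phi$. The enlarged Gram matrix differs from $\operatorname{diag}(\Phi^*\Phi,I_f)$ by a matrix of norm at most

$$\mu\sqrt{mf}+\mu f\le2C/\sqrt K\le\alpha/2.$$

Its least eigenvalue is therefore at least $\alpha/2\ge K^{-2}$. Apply Theorem 3.1 and Proposition 2.1. □

### B. Cumulative Coherence

A bound on $\mu_1$ allows a few large inner products. The sensing matrix can cancel them.

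*Theorem 3.3:* Suppose that $\mu_1(m)\le1-\varepsilon$, and put $K=\lceil2/\varepsilon\rceil$. Every set of at most $m$ indices is $K$-stable, and a $K$-admissible matrix can be computed in polynomial time.

*Proof:* The average of the $n$ largest terms of a sequence is nonincreasing in $n$. So the Gram matrix of at most $(1+1/K)m$ atoms has off-diagonal absolute row sums at most

$$(1+\varepsilon/2)(1-\varepsilon)\le1-\varepsilon/2.$$

Its spectrum lies in $[\varepsilon/2,2]$. This proves (3) and shows that $\|D^*y\|_{(m)}\le\sqrt2\|y\|_2$.

Write $D^*D=I+F+F'$, where $F$ contains the off-diagonal entries of modulus greater than $1/m$, and $F'$ contains the others. Each row of $F$ has fewer than $m$ nonzero entries, since $\mu_1(m)<1$. As $F$ is Hermitian, its absolute row and column sums are at most $\rho=1-\varepsilon$.

For $|\Gamma|\le m$, the Cauchy–Schwarz inequality gives

$$\|(Fz)_\Gamma\|_2^2\le\rho\sum_j\Big(\sum_{i\in\Gamma}|F_{ij}|\Big)|z_j|^2\le\rho^2\|z\|_{(m)}^2.$$

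The last step holds because the weights in parentheses lie in $[0,\rho]$ and total at most $\rho m$. By the Neumann series, $(I+F)^{-1}$ has operator norm at most $1/\varepsilon$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_{(m)}$.

Set $\Theta=(I+F)^{-1}D^*$. Then $E=(I+F)^{-1}F'$ has entries of modulus at most $1/(\varepsilon m)$, and $\|\Theta y\|_{(m)}\le\sqrt2\,\varepsilon^{-1}\|y\|_2$. Hence (2) holds. □

### C. Unions of Bases

*Theorem 3.4:* Suppose that the dictionary is a union of $J\ge2$ orthonormal bases and that $m\mu\le(1-\varepsilon)J/(J-1)$. Put $K=\lceil2/\varepsilon\rceil$. Every set of at most $m$ indices is $K$-stable, and $D^*$ is $K$-admissible.

*Proof:* Let $v$ have $n\le(1+1/K)m$ nonzero entries, and let $\beta_j$ be the $\ell_1$ norm of its part in the $j$th basis. Then

$$\big|\|Dv\|_2^2-\|v\|_2^2\big|\le\mu\sum_{i\ne j}\beta_i\beta_j\le\mu\frac{J-1}J\|v\|_1^2\le\mu\frac{J-1}Jn\|v\|_2^2\le\Big(1-\frac\varepsilon2\Big)\|v\|_2^2.$$

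This proves (3) and the second part of (2). The first part follows from $m\mu\le2\le K$. □

Theorem B follows from these two theorems, Theorem 3.1, and Proposition 2.1.

## IV. Recovering General Signals

### A. Seeded OMP as an Approximation Algorithm

*Theorem 4.1 (General Recovery):* Let $\Theta$ be $K$-admissible, and let $s$ be any signal. For every $x$ supported on a $K$-stable set, the output of seeded OMP contains a vector $b$ with at most $m$ nonzero entries such that

$$\|b-x\|_2\le42K^4\|s-Dx\|_2,\qquad\|s-Db\|_2\le43K^5\|s-Dx\|_2.$$

*Corollary 4.2:* Under any condition of Theorem B, the recorded vector with the smallest residual satisfies the bound in Theorem C.

*Proof:* By Theorems 3.3 and 3.4, we may apply Theorem 4.1 to the coefficients of $a_{\rm opt}$ with $K=\lceil2/\varepsilon\rceil$. □

### B. Proof of General Recovery

Fix $x$ supported on a $K$-stable set $\Lambda$, and put $e=s-Dx$. The indices at which this error is conspicuous form the set

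$$B=\{j:|(\Theta e)_j|^2>2K^3\|e\|_2^2/m\}.$$

Condition (2) implies that $|B|\le m/(2K)$. Let $h=m/(400K^6)$.

*Lemma 4.3:* Let $S$ be a state with $|S\setminus\Lambda|\le m/K$ and $\|r\|_2>20K^3\|e\|_2$. At least one of the following holds.

1. The greedy step adjoins an index in $\Lambda\cup B$.
2. Some seeded step adjoins at least $h/2$ new indices from $\Lambda$ and at most $h/(4K)$ indices outside $\Lambda\cup B$.

*Proof:* Define

$$v=x-\hat x,\qquad c=D^*r,\qquad w=v+\Theta e.$$

Then $r=Dv+e$ and $\Theta r=w+Ev$. The vector $v$ is supported on $\Lambda\cup S$, which has at most $2m$ elements. Conditions (2) and (3) yield

$$\|v\|_2\le\tfrac54K\|r\|_2,\qquad\|w_\Lambda\|_2\le\tfrac54K\|r\|_2,\qquad\|c_\Lambda\|_2\le K\|r\|_2. \tag{4}$$

Consequently,

$$\|v\|_1\le2Kmu,\qquad\|Ev\|_\infty\le2K^2u. \tag{5}$$

The definition of $B$ and the bound $K\ge2$ give

$$|w_j|=|(\Theta e)_j|\le\frac{\sqrt{2K^3}}{20K^3}\,u\le\frac\tau4\qquad(j\notin\Lambda\cup S\cup B). \tag{6}$$

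We first locate missing atoms at which both $w$ and $c$ are large. Since $c$ vanishes on $S$,

$$\sum_{j\in\Lambda\setminus S}v_j\overline{c_j}=\langle Dv,r\rangle=\|r\|_2^2-\langle e,r\rangle.$$

Replacing $v$ by $w$ changes the sum by at most $K^2\|e\|_2\|r\|_2$. Therefore,

$$\sum_{j\in\Lambda\setminus S}|w_j||c_j|\ge\tfrac34\|r\|_2^2.$$

By (4), the terms with $|w_j|<\tau$ contribute at most $\tau\sqrt m\|c_\Lambda\|_2\le\frac15\|r\|_2^2$. The terms with $|c_j|<\tau$ contribute at most $\tau\sqrt m\|w_\Lambda\|_2\le\frac14\|r\|_2^2$. The remaining terms are indexed by

$$H=\{j\in\Lambda\setminus S:|w_j|\ge\tau,\ |c_j|\ge\tau\}.$$

Applying Cauchy–Schwarz to them, we obtain

$$\|w_H\|_2\ge\|r\|_2/(4K). \tag{7}$$

In particular, some index lies outside $S$, so the greedy step is defined.

Suppose that its choice lies outside $\Lambda\cup B$. By (5) and (6), the winning score is at most $2K^2u+\tau/4$. Every $j\notin S$ then satisfies

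$$|w_j|\le|(\Theta r)_j|+2K^2u\le5K^2u.$$

Comparison with (7) shows that

$$|H|\ge\frac{mu^2}{16K^2\cdot25K^4u^2}=h.$$

It remains to find a seed that recognizes most of $H$. The indices that pass the first test in (1) form a set $A$ with

$$H\subset A,\qquad A\cap S=\emptyset,\qquad|A|\le R\|r\|_2^2/\tau^2=25K^2Rm.$$

By (5), $\|\operatorname{Re}v\|_1+\|\operatorname{Im}v\|_1\le3Kmu$. Thus $v/(3Kmu)$ is the mean of a probability distribution on $\mathcal U$. Draw the entries of the seed independently from this distribution.

Each $(E\tilde v)_j$ is now an average of $t$ independent variables with mean $(Ev)_j$ and modulus at most $3K^2u$. Call $j$ *misjudged* if $|(E\tilde v-Ev)_j|>\tau/4$. Hoeffding's inequality, applied to real and imaginary parts, bounds the probability of this event by

$$4\exp\Big(-\frac{t\,\tau^2/32}{2(3K^2u)^2}\Big)=4\exp\Big(-\frac t{14400K^6}\Big)\le\frac1{40000K^9R}.$$

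Hence some seed misjudges at most $m/(1600K^7)=h/(4K)$ members of $A$. Fix this seed, and note that

$$\Theta r-E\tilde v=w+(Ev-E\tilde v).$$

A member of $H$ that is not misjudged has corrected score at least $3\tau/4$, so it is adjoined. By (6), a member of $A\setminus(\Lambda\cup B)$ that is not misjudged has corrected score at most $\tau/2$, so it is rejected. The second alternative follows. □

*Proof of Theorem 4.1:* Start at $S=\emptyset$. While $\|r\|_2>20K^3\|e\|_2$, take a step supplied by Lemma 4.3.

We check inductively that the lemma remains applicable. Each seeded step adds at least $h/2$ members of $\Lambda$, so there can be at most $2m/h=L$ such steps. After any step,

$$|S\setminus\Lambda|\le|B|+\frac{Lh}{4K}\le\frac mK.$$

Thus $|S|\le2m$, and (3) shows that its atoms are independent. The path is one that seeded OMP explores.

Every step enlarges $S$, so the path reaches a state with $\|r\|_2\le20K^3\|e\|_2$. There, (3) gives $\|x-\hat x\|_2\le21K^4\|e\|_2$. The recorded vector $b$ is a best $m$-term truncation of $\hat x$, whence

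$$\|b-x\|_2\le\|b-\hat x\|_2+\|\hat x-x\|_2\le42K^4\|e\|_2.$$

Finally, $b-x$ is supported on $\Lambda\cup S$, so

$$\|s-Db\|_2\le\|e\|_2+K\|b-x\|_2\le43K^5\|e\|_2.\qquad\square$$

## V. Limits of Efficient Recovery

This section proves Theorem D. We use two published facts.

- By the sparsification lemma [24], the Exponential Time Hypothesis excludes a $2^{o(n)}$ algorithm for 3-SAT, where $n$ counts variables and clauses together.
- For each $a\ge1$, the space $\mathbb R^{4^a}$ contains $4^a/2+1$ mutually unbiased orthonormal bases [25]. That is, inner products between vectors from different bases have modulus $2^{-a}$.

### A. A Matrix Problem

An instance of COLUMNS consists of sets $Y_1,\dots,Y_k\subset\{0,1\}^k$, where every member of $Y_i$ has $i$th entry zero. The question is whether some symmetric matrix has its $i$th column in $Y_i$ for every $i$.

*Lemma 5.1:* Under the Exponential Time Hypothesis, COLUMNS cannot be solved in time $2^{o(k^2)}$.

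*Proof:* Given a 3-SAT formula, replace the occurrences of each variable by copies linked in a cycle of implications. The size grows by a constant factor, and the variable–clause incidence graph now has degree at most three. Let $n$ be its number of vertices, and put $p=\lceil\sqrt n\rceil$.

Color the vertices one at a time. At each vertex, forbid the following colors:

- those already used $p$ times, of which there are at most $p$;
- those used within distance two, of which there are at most $9$;
- those already joined by an edge to the color of a neighbor, of which there are at most $9p$.

Thus $k=10p+10$ colors suffice. No edge lies within a color class, and at most one edge joins any two classes.

For $y\in\{0,1\}^k$ with $y_i=0$, read $y_j$ as a truth value on the edge between classes $i$ and $j$, if that edge exists. Put $y$ in $Y_i$ when these values agree at each variable of color $i$ and satisfy each clause of color $i$. A symmetric matrix assigns the same value to both ends of every edge. The instance is therefore solvable exactly when the formula is satisfiable. The construction takes time $2^{O(k)}$, and $k^2=O(n)$. □

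Over a prime field $\mathbb F_q$, equip $\mathbb F_q^k\times\mathbb F_q^k$ with the nondegenerate alternating form

$$[(x,y),(x',y')]=x\cdot y'-y\cdot x'.$$

A subspace on which this form vanishes has dimension at most $k$. The form vanishes on the graph of a matrix exactly when that matrix is symmetric.

### B. The Converse for Unions of Bases

*Theorem 5.2:* Fix $J\ge2$. From an instance of COLUMNS with $k\ge2$, one can construct in time $2^{O(k)}$ a rational signal and a union of $J$ rational orthonormal bases with coherence $\mu=2^{-k}/(J-1)$. For $m=J(2^k-1)$, the signal has an $m$-term representation if and only if the instance is solvable.

*Proof:* We first construct $J$ orthonormal systems and then complete them to bases.

Let $V=\mathbb F_2^k\times\mathbb F_2^k$, and let $U$ be the orthogonal matrix with entries $U_{aa'}=2^{-k}(-1)^{[a,a']}$. Define

$$X=\{(x,y)\in V:\ x\ne0,\ x\cdot y=0,\ \text{and }y\in Y_i\text{ if }x=\delta_i\}.$$

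The graph of a solution to COLUMNS lies in $X\cup\{0\}$. Conversely, a $k$-dimensional subspace contained in $X\cup\{0\}$ is the graph of a matrix $M$ with $x\cdot Mx=0$ for all $x$. Such a matrix is symmetric, so it is a solution.

Let $\mathcal H$ be a direct sum containing $J-1$ copies of $\mathbb C^V$ for each pair $1\le i<j\le J$. Map $z=(z_1,\dots,z_J)\in(\mathbb C^V)^J$ to the vector $Tz\in\mathcal H$ whose component in each copy belonging to $(i,j)$ is

$$(z_i-Uz_j)/(J-1).$$

Denote the columns of $T$ by $\varphi_{j,a}$. They are orthonormal for fixed $j$, and inner products between different families have modulus $\mu$. Moreover,

$$\|Tz\|_2^2=\frac1{J-1}\sum_{i<j}\|z_i-Uz_j\|_2^2\le2\|z\|_2^2. \tag{8}$$

Keep the atoms $\varphi_{j,a}$ with $a\in X$, and set $s=-\sum_j\varphi_{j,0}$. An $m$-term representation by these atoms corresponds to a vector $z\in\ker T$ with $z_j(0)=1$ for all $j$, whose supports $P_j=\operatorname{supp}z_j$ satisfy

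$$P_j\subset X\cup\{0\},\qquad\sum_j|P_j|\le J2^k. \tag{9}$$

If $Z$ is the graph of a solution, then $U\mathbf 1_Z=\mathbf 1_Z$. Taking every $z_j=\mathbf 1_Z$ gives a representation.

Conversely, suppose that such a vector $z$ exists. For $i<j$, we have $z_i=Uz_j$, so the $P_i\times P_j$ submatrix of $U$ has spectral norm one. Its squared Frobenius norm is $|P_i||P_j|/4^k$. Hence $|P_i||P_j|\ge4^k$ and $|P_i|+|P_j|\ge2^{k+1}$. Summing over pairs and using (9), we find that every $|P_j|=2^k$.

The two norms now agree, so the $P_1\times P_2$ submatrix has rank one. Its row and column indexed by zero are positive, and therefore all its entries are positive. Thus $P_1\subset P_2^\perp$. Since $|P_2^\perp|\le2^k$, the set $P_1$ is a $k$-dimensional subspace. The instance is solvable.

We next complete the bases. Write $\varphi_{j,a}=O_j(f_j\otimes\delta_a)$, where $O_j$ is block diagonal with blocks $I$ or $-U$, and $f_j$ is a rational unit vector. A Householder reflection extends $f_j$ to a rational orthonormal basis. In this way, the retained atoms of family $j$ extend to a rational orthonormal basis of $\mathcal H$. Place the $g=\dim\mathcal H-|X|$ additional vectors in a matrix $Q_j$.

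Put $\eta=1/(J2^k)\le\mu$. Tensor powers of a fixed family of $J+1$ mutually unbiased bases provide rational orthogonal matrices $W_1,\dots,W_J$ of an order $n$ with

$$n\ge(4g/\eta)^2,\qquad n=2^{O(k)},$$

such that all entries of $W_j$, and of $W_i^*W_j$ for $i\ne j$, have modulus $n^{-1/2}$. Split $W_j$ into its first $g$ rows $W_j'$ and the remaining rows $W_j''$. The columns of

$$\begin{pmatrix}Q_jW_j'\\W_j''\end{pmatrix}$$

complete family $j$ to an orthonormal basis of $\mathcal H\oplus\mathbb C^{n-g}$.

The upper component of each new atom has norm $\sqrt{g/n}\le\eta/4$. The lower components have squared norm at least $3/4$, and their mutual inner products have modulus at most $n^{-1/2}+g/n\le\eta/2$. So the coherence remains $\mu$.

Since $m\eta<1$, Gershgorin's theorem shows that any $m$ of these lower components are independent. The signal lies in $\mathcal H$, so no $m$-term representation of it can use a new atom. □

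Because $m\mu<J/(J-1)$, Lemma 5.1 and Theorem 5.2 prove the first part of Theorem D. For the second part, choose $J$ with $1/(J-1)\le\varepsilon$ and omit the completion. Inequality (8) gives $R\le2$.

### C. The Converse for Unrestricted Redundancy

*Theorem 5.3:* Fix an odd prime $q$. In time $2^{O(k)}$, an instance of COLUMNS with $k\ge2$ reduces to deciding the existence of an $m$-term representation, with rational data and

$$m=\frac{q^k-1}{q-1},\qquad\mu=\frac1{2q^{k-1}-1}.$$

*Proof:* Call the one-dimensional subspaces of $\mathbb F_q^{2k}$ *points*. Put $n_i=(q^i-1)/(q-1)$ and $a=q^{k-1}$. Let $G_{pp'}=1$ if $[p,p']=0$, and let $G_{pp'}=0$ otherwise. Counting points in one or two hyperplanes gives

$$G\mathbf 1=n_{2k-1}\mathbf 1,\qquad G^2=a^2I+n_{2k-2}\mathbf 1\mathbf 1^*.$$

Thus $G$ has eigenvalues $\pm a$ on $\mathbf 1^\perp$. The orthogonal projector $\Pi$ onto the eigenspace of $-a$ satisfies

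$$2a\Pi=aI-G+\theta\mathbf 1\mathbf 1^*,\qquad\theta=\frac{n_{2k-1}-a}{n_{2k}}=1-\frac am\in(0,1/q). \tag{10}$$

Define

$$\varphi_p=\big(a-\tfrac12\big)^{-1/2}\Big(\sqrt{2a}\,\Pi\delta_p,\ \sqrt{\tfrac12-\theta}\Big).$$

The Gram matrix is $(aI-G+\frac12\mathbf 1\mathbf 1^*)/(a-\frac12)$. So these are unit vectors with mutual inner products $\pm\mu$. Keep the points spanned by vectors $(x,y)$ with $x\ne0$, except those spanned by $(\delta_i,y)$ with $y\notin Y_i$. Take $s=(0,1)$. Up to scaling, its representations are the vectors $z$ on the retained points with $\Pi z=0$ and $\sum_pz_p\ne0$.

Suppose that COLUMNS has a solution, and let $z$ indicate the $m$ points of its graph. By (10), $2a\,z^*\Pi z=am-(1-\theta)m^2=0$. This gives an $m$-term representation.

Conversely, let $z\ne0$ have at most $m$ nonzero entries and satisfy $\Pi z=0$. At an entry $z_p$ of largest modulus, (10) yields

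$$a-1+\theta\le\sum_{p'\ne p}|G_{pp'}-\theta|\frac{|z_{p'}|}{|z_p|}\le(m-1)(1-\theta)=a-1+\theta.$$

Equality forces $z$ to have exactly $m$ nonzero entries, all of the same modulus. The calculation then applies at every point of the support. Since $\theta<1-\theta$, the form vanishes on every pair of these points.

Their span has dimension at most $k$, and so they are all the points of a $k$-dimensional subspace. This subspace contains no nonzero vector $(0,y)$. It is therefore the graph of a symmetric matrix whose columns lie in the sets $Y_i$.

To obtain rational coordinates, replace multiplication by a scalar $\sqrt{i/j}$ with tensoring by the vector that has $ij$ entries equal to $1/j$. Do this for the two scalar factors in $\varphi_p$, and let the lower component of $s$ be the common lower component of the atoms. The Gram matrix is unchanged, and the input length remains $2^{O(k)}$. □

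As $k\to\infty$, the product $m\mu$ tends to $q/(2q-2)$. Choosing $q$ so that this limit is below $\frac12+\varepsilon$ proves the last part of Theorem D.
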